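# Tracking Conserved Traffic for Mobile Advertising in VANETs: Near-Minimax Regret on Every Connected City Map

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a vehicular ad-hoc network (VANET), a city block can become crowded only by drawing vehicles from other blocks. This paper determines how much that fact is worth to an advertiser. We consider a connected map of $N$ blocks, of which the advertiser rents up to $K\le N/2$ for a flat fee in each of $T$ time-batches. It observes only a binary response from each rented block, whose mean is the block's share of the vehicles. Vehicles are conserved and cross on average at most $\nu$ block boundaries per time-batch, where $\nu$ is known. For every such map, we find the minimax regret against the best blocks of each time-batch, up to a factor $O(\log^5(NT))$. For $K=1$, the rate on a highway is $\min\{T,\,N+\sqrt T+\nu^{1/3}T\}$, and a square grid adds the term $(N\nu^2)^{1/5}T$ to the sum. On both maps, sublinear regret is thus possible well beyond $\nu=1/N$, where the bounds for unstructured variation budgets become linear. We also show that, in general, these rates cannot be attained without knowing $\nu$.

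**Index Terms**—Vehicular ad-hoc networks, Mobile advertising, Non-stationary bandits, Earth mover's distance.

## I. INTRODUCTION

Roadside units allow an advertiser to reach the vehicles in a chosen part of a city. In the scheme of Hosseinalipour, Nayak and Dai [1], the city is divided into blocks, and the advertiser uses a bandit algorithm to decide which ones to rent. Their regret bound concerns a static network. For a changing network, they argue informally that tracking is possible because vehicles move only between neighboring blocks.

This argument relies on two properties that an ordinary bandit problem lacks. The total reward is conserved, and it has to travel in order to change arms. We ask how fast the traffic can move before the crowded blocks can no longer be tracked, and how the answer depends on the map.

### A. Related Work

The algorithm of [1] is a variant of Exp3 [2]. The standard model for changing rewards is the variation budget of Besbes, Gur and Zeevi [3]. If each of $N$ means changes by at most $\nu$ per round on average, the optimal regret over long horizons is about $(N\nu)^{1/3}T$. Later studies remove the need to know the budget [4], count only significant changes [5], and allow several arms per round [6]. Zhang [7] recently gave nearly matching bounds in terms of both variation and variance. For $\nu T\ge1$, that rate still contains the term $\sqrt{N\nu}\,T$. None of these results uses a map, and the rates in [3] and [7] are linear once $\nu\ge1/N$.

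Other studies impose structure on the arms. They assume means that are unimodal on a graph [8], means that are Lipschitz [9], or known classes of arms with separate change budgets [10]. Our densities may have any shape and may change anywhere. In [11], a metric charges the movement of the learner instead of the movement of the rewards. In [12], a Wasserstein budget measures changes in the law of the objective and constraint functions. To our knowledge, transport of the mean rewards between the arms has not been studied.

### B. Contributions

We introduce a covering profile of the map and prove that it determines the minimax regret in the model of Section II, up to logarithmic factors. The upper bound allows traffic that reacts to the advertiser and makes long jumps. The lower bound uses only traffic that is fixed in advance and moves between neighboring blocks. For example, on a highway with $K=1$, $T=N^2$ and $\nu=1/N$, the optimal regret is $T^{5/6}$ up to logarithms, whereas [3] and [7] guarantee only $O(T)$.

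Several ingredients are borrowed. The profile extends the local density used in graph bandwidth problems [13]. The algorithm uses restarts [3] and variance-sensitive indices [14]. Its search is inspired by particle filters [15] and by coarse-to-fine searches for heavy hitters [16]. The lower bounds use change-of-measure arguments in the style of [2] and [17].

*Structure of the paper:* Section II defines the model and the profile. Section III gives the algorithm and its regret bound, and Section IV proves the lower bounds. Section V evaluates the rate on specific maps, and Section VI concludes.

## II. SYSTEM MODEL

The map is a known connected graph on $N$ blocks with hop distance $\operatorname{dist}$. Let $B(x,r)$ be the set of blocks within distance $r$ of $x$. The density $v_t(x)$ is the share of all vehicles located in block $x$ during time-batch $t$. Thus $v_t$ is a probability vector, and we write $v_t(A)=\sum_{x\in A}v_t(x)$.

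A flat fee entitles the advertiser to $K$ blocks per time-batch, where $1\le K\le N/2$. In each time-batch, $v_t$ is set first. Without seeing it, the advertiser picks a set $A_t$ with $|A_t|\le K$. Each $x\in A_t$ then *responds* independently with probability $v_t(x)$, and only these responses are observed. The regret is

$$R=\sum_{t=1}^T\big(v_t^*-v_t(A_t)\big),\qquad v_t^*=\max_{|A|\le K}v_t(A).\tag{1}$$

The model of [1] has block-dependent prices and a channel that announces densities. We treat prices in Remark 2, and we restrict feedback to the rented blocks, as is usual for bandits.

Let $w_1=0$. For $t\ge2$, let $w_t$ be the earth mover's distance between $v_{t-1}$ and $v_t$, that is, the minimum of $E[\operatorname{dist}(X,X')]$ over couplings with $X\sim v_{t-1}$ and $X'\sim v_t$. Put $W=\sum_t w_t$. For $\nu\in[0,1]$, we consider two classes of traffic:

1) *$\nu$-local traffic* is fixed in advance. In each step, a total mass of at most $\nu$ moves, and only to neighboring blocks.

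2) *$\nu$-bounded traffic* may depend on everything that happened in earlier time-batches, subject to $W\le\nu T$.

The first class is contained in the second. Traffic with constant $v_t$ is called *static*.

For positive integers $j$ and $r$, let $\operatorname{Vol}(j,r)$ be the largest number of blocks covered by $j$ balls of radius $r$. The *covering profile* of the map is

$$\rho(j)=\max\Big\{j,\ \max_{r\ge1}\frac{\operatorname{Vol}(j,r)}{r}\Big\}.\tag{2}$$

It is nondecreasing, and for every positive integer $a$,

$$j\le\rho(j)\le\max\{j,N\},\qquad \rho(aj)\le a\rho(j).\tag{3}$$

Let $j_*$ be the largest integer $j\ge K$ with $\nu j^2\rho(j)\le K^2$. We set $j_*=K$ if there is none, and $j_*=\infty$ if $\nu=0$. The rate that we establish is

$$\Phi=\min\{T,\ N+\sqrt{KT}+\epsilon_*T\},\qquad \epsilon_*=K/j_*.\tag{4}$$

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

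## III. REGRET MINIMIZATION BY NESTED SEARCH

### A. Basic idea

The following informal calculation motivates the design. Suppose that a regret of $\epsilon=K/j$ per time-batch is acceptable. Blocks of density below $1/j$ can then be ignored, and at any scale only about $j$ regions can contain a block that matters. Searching their surroundings to radius $r$ means examining about $r\rho(j)$ blocks, at roughly one unit of regret each. This can be repeated every $r\rho(j)/\epsilon$ time-batches.

To escape this search, vehicles must travel a distance of about $r$. The factor $r$ cancels, so one unit of movement causes a loss of about $\rho(j)/\epsilon$ at every scale. Balancing $\epsilon$ against $\nu\rho(j)/\epsilon$ gives $\epsilon_*$.

### B. Application to block selection

The algorithm takes an integer $j$ with $K\le j\le NT$ and sets

$$\epsilon=\frac Kj,\quad L=\lceil4\ln(2NT)\rceil,\quad m=25Lj,\quad \tau=\Big\lceil\frac{j^2}{K}\Big\rceil,\quad V_i=100L\lceil\rho(j)\rceil2^i.\tag{5}$$

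Let $\Lambda$ be the least positive integer with $V_{\Lambda-1}\ge N$, and let $\beta=17\Lambda LV_{\Lambda-1}$. Then $\Lambda\le\min\{N,L\}$. Since $V_{\Lambda-1}\le\max\{V_0,2N\}$, Eq. (3) gives $\beta=O(L^3(N+j))$.

**Lists and zones:** Each level $i=0,\dots,\Lambda-1$ has a list $H_i$ of blocks, which starts empty and retains its $m$ latest entries. The zone $Z_{\Lambda-1}$ is the whole map. For $i<\Lambda-1$, the zone is

$$Z_i=\bigcup_{y\in H_{i+1}}B(y,2^{i+2}).$$

By Eqs. (2) and (3), $|Z_i|\le V_i$. We pad each zone to exactly $V_i$ elements with dummy blocks that never respond. The blocks in $H_0$ are called *candidates*.

**Index rule:** Time is divided into epochs of $\tau$ time-batches. Suppose that candidate $x$ has been *kept*, in the sense defined below, in $n$ earlier time-batches of the current epoch, and has responded in $S$ of them. Its index is

$$u_t(x)=\min\{1,(\sqrt S+\sqrt L)^2/n\},\tag{6}$$

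with $u_t(x)=1$ if $n=0$. The candidates of highest index fill $K$ slots, and empty slots have index $0$. Let $u_{t,1}\le\dots\le u_{t,K}$ be the indices of the slots.

**Search rule:** The search rate $q_t$ is the largest $q\in[0,K]$ such that

$$\int_0^q u_{t,\lceil z\rceil}\,dz\le\epsilon+\frac{q\beta}{c_t+K},\qquad\text{where } c_t=\sum_{s<t}q_s.\tag{7}$$

The advertiser then proceeds as follows.

1) Draw $Q_t\in\{\lfloor q_t\rfloor,\lceil q_t\rceil\}$ with mean $q_t$, and vacate the $Q_t$ lowest slots. The candidates in the other slots are *kept*.

2) Draw a uniform level $i$ and a uniform set of $Q_t$ elements of $Z_i$, called *probes*.

3) Rent the kept candidates and the probes that are real blocks. If exactly one probe responds, record it in $H_i$.

**Theorem 1.** *For any traffic, including traffic that depends on the past, the algorithm satisfies*

$$E[R]=O\!\left(L^5\Big(N+j+\frac{KT}{j}+\frac{j\rho(j)}{K}E[W]\Big)\right).\tag{8}$$

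*If $\nu$ is known, a suitable $j$ gives $E[R]=O(L^5\Phi)$ for all $\nu$-bounded traffic.*

**Proof.** We first fix a concentration event and bound the number of crowded blocks that the search misses. We then split the regret into three costs.

**Concentration:** Let $S$ be a sum of at most $T$ adapted $\{0,1\}$-valued variables, and let $\mu$ be the sum of their conditional means. We claim that, with probability at least $1-4Te^{-L}$,

$$|\sqrt S-\sqrt\mu|\le\sqrt L.\tag{9}$$

For $y\ge0$, the inequality $1+(y-1)p\le e^{(y-1)p}$ gives $E[y^Se^{(1-y)\mu}]\le1$, where $0^0=1$. Fix $z\in\{0,\dots,T\}$ and a sign such that $b=\sqrt z\pm\sqrt L>0$, and take $y=\sqrt z/b$. Consider the event that $S=z$ and $\sqrt\mu>b$ for the plus sign, or that $S=z$ and $\sqrt\mu<b$ for the minus sign. On this event,

$$\ln\big(y^Se^{(1-y)\mu}\big)\ge z\ln y+(1-y)b^2\ge(\sqrt z-b)^2=L,$$

using $\ln y\ge1-1/y$ and $0\ln0=0$. Markov's inequality and a union bound prove the claim.

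We apply the claim on every time interval, for all $x$ and $i$, to the indicators of the following events:

- $x$ is kept and responds;
- a block of $B_i(x):=B(x,2^i-1)$ is recorded in $H_i$;
- some block is recorded in $H_i$.

All conditional means are taken given the past and $v_t$. For the first event, we also condition on the advertiser's current draws. There are at most $3N^2$ sequences and $T^2$ intervals. Hence the event $\mathcal E$ that Eq. (9) holds in all these cases has probability at least $1-1/T$.

**Number of missed blocks:** Given the past and $v_t$, every real block $y\in Z_i$ satisfies

$$P(y\text{ is recorded in }H_i)\ge\frac{q_tv_t(y)}{2\Lambda V_i},\qquad P(\text{some block is recorded in }H_i)\le\frac{q_t}{\Lambda V_i}.\tag{10}$$

The second bound holds because the densities sum to one. For the first, given that $y$ is a probe at level $i$, the expected number of other responding probes is at most $(K-1)/(V_i-1)\le1/2$.

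Let $M_t(h)$ be the number of blocks with $v_t(x)>h$ that are not candidates at the start of time-batch $t$. Fix $h\in[1/j,1]$ and put $\lambda_i=8\Lambda LV_i/h$. We show that on $\mathcal E$, whenever $c_t\ge2\lambda_{\Lambda-1}$,

$$M_t(h)\le\sum_{i=0}^{\Lambda-1}\frac{2}{h2^i}\sum_{s\le t:\ c_t-c_s<2\lambda_i}w_s.\tag{11}$$

Consider the intervals $I_i=\{s<t:\lambda_i\le c_t-c_s<2\lambda_i\}$. Since $\lambda_{i+1}=2\lambda_i$, the interval $I_{i+1}$ ends before $I_i$ begins. Since $q_s\le K$, we have $\sum_{s\in I_i}q_s>\lambda_i-K\ge\lambda_i/2$.

Suppose that a block $x$ satisfies $v_s(B_i(x))\ge h/2$ for all $i$ and all $s\in I_i$. We prove by downward induction on $i$ that $H_i$ contains a block of $B_i(x)$ from the end of $I_i$ until the start of time-batch $t$.

First, $B_i(x)\subseteq Z_i$ throughout $I_i$. This is trivial at the top level. At other levels it follows from the induction hypothesis and $2^{i+1}+2^i\le2^{i+2}$. By Eq. (10), the conditional probabilities of recording a block of $B_i(x)$ in $H_i$ during $I_i$ therefore sum to more than

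$$\frac{\lambda_i}{2}\cdot\frac h2\cdot\frac1{2\Lambda V_i}=L.$$

By Eq. (9), such a block is recorded.

Next, from the start of $I_i$ through time-batch $t-1$, the conditional probabilities of any record in $H_i$ sum to at most $2\lambda_i/(\Lambda V_i)\le16Lj$. So at most $(4\sqrt{Lj}+\sqrt L)^2\le m$ records are made, and this entry is retained. This completes the induction. Since $B_0(x)=\{x\}$, the block $x$ is a candidate.

Consequently, every block $x$ counted by $M_t(h)$ has $v_s(B_i(x))<h/2$ for some $i$ and some $s\in I_i$. For the realized densities, concatenate optimal couplings into an auxiliary Markov chain with $X_s\sim v_s$ and $E[\operatorname{dist}(X_{s-1},X_s)]=w_s$. Let $\Xi_i$ be the distance that this chain travels from the start of $I_i$ to time $t$. For such a block $x$,

$$P(X_t=x,\ \Xi_i\ge2^i)\ge v_t(x)-v_s(B_i(x))>h/2.$$

These events are disjoint for different $x$. By Markov's inequality, level $i$ accounts for at most $2E[\Xi_i]/(h2^i)$ blocks, which proves Eq. (11).

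**Decomposition of the regret:** The regret in time-batch $t$ is at most $R_t^{\rm s}+R_t^{\rm e}+R_t^{\rm m}$, where

$$R_t^{\rm s}=\sum_{l\le Q_t}u_{t,l},\qquad R_t^{\rm e}=\sum_{x\text{ kept}}\big(u_t(x)-v_t(x)\big),\qquad R_t^{\rm m}=v_t^*-\sum_{l\le K}u_{t,l}.\tag{12}$$

The complement of $\mathcal E$ contributes at most $1$ to $E[R]$. Since $R_t^{\rm s}\ge0$, it suffices to bound the first cost in expectation and the other two on $\mathcal E$.

**Cost of searching:** The conditional mean of $R_t^{\rm s}$ is the integral in Eq. (7) at $q=q_t$. For $z\in[c_t,c_{t+1}]$ we have $z+K\le2(c_t+K)$. Hence

$$E\sum_tR_t^{\rm s}\le\epsilon T+\beta\int_0^{KT}\frac{2\,dz}{z+K}\le\epsilon T+\beta L.\tag{13}$$

**Cost of estimation:** Fix an epoch, and let $W'$ be the sum of $w_t$ over it. Let $\bar v(x)$ be the maximum of $v_t(x)$ in the epoch, and let $D(x)$ be the maximum minus the minimum. Since $\|v_t-v_{t-1}\|_1\le2w_t$,

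$$\sum_xD(x)\le2W',\qquad\sum_x\bar v(x)\le1+2W'.$$

On $\mathcal E$, a candidate that has been kept $n\ge1$ times satisfies

$$v_t(x)-D(x)\le u_t(x)\le v_t(x)+D(x)+4\sqrt{L\bar v(x)/n}+4L/n.\tag{14}$$

The left inequality also holds for $n=0$.

Since $K\tau\le2j^2$, Eqs. (9) and (10) show that the epoch has at most $m+(\sqrt{K\tau/V_0}+\sqrt L)^2\le29Lj$ distinct candidates. For each of them, the first time it is kept and the terms $4L/n$ together cost at most $5L^2$. By the Cauchy–Schwarz inequality and $j\le\tau$, the sum of $R_t^{\rm e}$ over the epoch is at most

$$2\tau W'+8\sqrt{L(1+2W')K\tau}+145L^3j=O(L^3j+L\tau W').$$

There are at most $1+KT/j^2$ epochs, and $\tau\le2\rho(j)/\epsilon$. Therefore

$$\sum_tR_t^{\rm e}\le O\big(L^3(j+\epsilon T)+L\rho(j)W/\epsilon\big).\tag{15}$$

**Cost of missed blocks:** Let $f_t(h)$ be the number of slots with index at most $h$, so that $\sum_lu_{t,l}=\int_0^1(K-f_t(h))\,dh$. Define $v'(x)=\min\{v_t(x),u_t(x)\}$ for candidates and $v'(x)=v_t(x)$ for other blocks. With $W'$ referring to the current epoch, Eq. (14) gives

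$$v_t^*\le2W'+\int_0^1\min\{K,\#\{x:v'(x)>h\}\}\,dh.$$

If $f_t(h)>0$, exactly $K-f_t(h)$ candidates have index above $h$, so the count in the integrand is at most $K-f_t(h)+M_t(h)$. It follows that

$$R_t^{\rm m}\le2W'+\int_0^1\min\{f_t(h),M_t(h)\}\,dh.\tag{16}$$

Over all time-batches, the terms $2W'$ add up to at most $2\tau W$. The range $h<1/j$ contributes at most $\epsilon T$. For fixed $h\ge1/j$, we sum the integrand over three kinds of time-batches.

1) Suppose that $c_t<2\lambda_{\Lambda-1}$. Then $h(c_t+K)\le\beta$, so $q=f_t(h)$ satisfies Eq. (7) and $f_t(h)\le q_t$. These time-batches contribute at most $2\lambda_{\Lambda-1}+K\le\beta/h$.

2) The time-batches with $f_t(h)\le\epsilon/h$ contribute at most $\epsilon T/h$.

3) In all other time-batches, Eq. (11) applies. Moreover, $q=\epsilon/h$ satisfies Eq. (7), so $q_t\ge\epsilon/h$. For given $s$ and $i$, at most $1+2\lambda_ih/\epsilon\le17\Lambda LV_i/\epsilon$ of these time-batches can therefore have $t\ge s$ and $c_t-c_s<2\lambda_i$. Their total contribution is at most $34\Lambda^2LV_0W/(\epsilon h)$.

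Using $\int_{1/j}^1dh/h\le L$, we obtain

$$\sum_tR_t^{\rm m}\le O\big(L\beta+L\epsilon T+L^5\rho(j)W/\epsilon\big).\tag{17}$$

Eqs. (13), (15) and (17) give Eq. (8).

**Choice of $j$:** If $T<N$ or $\epsilon_*=1$, then $\Phi=T$ and any admissible $j$ works. Otherwise, take $j=\min\{j_*,\lceil\sqrt{KT}\rceil\}$. Then $j\le2\sqrt{KT}$, $KT/j\le\sqrt{KT}+\epsilon_*T$, and $\nu j\rho(j)/K\le\epsilon_*$. $\square$

*Remark 1 (exact densities).* Theorem 1 also holds if each rented block reports its exact density, since the advertiser can then simulate the responses.

*Remark 2 (posted prices).* Suppose that prices $p_t(x)\in[p_t,\kappa p_t]\cap[0,1]$, with $\kappa\ge1$, are posted before each time-batch, and that a set of at most $K$ blocks has utility $\sum_{x\in A}(v_t(x)-p_t(x))$. Subtract $p_t(x)-p_t$ from each index, and let $K$ empty slots of index $p_t$ compete with the candidates. Then Eq. (8) holds with an extra factor $\kappa$.

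To see this, add $Kp_t$ to all utilities. An unused slot now has value $p_t$, and a block has value $v_t(x)-p_t(x)+p_t\le v_t(x)$, so Eqs. (15) and (16) are unchanged. A probe loses at most a further $(\kappa-1)p_t$ and vacates a slot of index at least $p_t$, so Eq. (13) is multiplied by at most $\kappa$. The complement of $\mathcal E$ contributes at most $K+1\le N$.

## IV. LOWER BOUNDS

This section concerns the model of Section II, with binary responses and a flat fee.

### A. Optimality on every map

**Theorem 2.** *For every connected map, every $K\le N/2$, every $T$ and every $\nu\in[0,1]$, each algorithm has $E[R]=\Omega(\Phi)$ on some $\nu$-local traffic.*

**Proof.** Let $\gamma=2^{-18}$ and $0<\theta\le\gamma$. Suppose that the map contains $K\ell$ disjoint sets, called *clusters*, of $s\ge2$ blocks each, and that any two blocks of a cluster are within distance $r$. Put

$$a=\frac1{K\ell s},\qquad z=\theta(s-1),\qquad g=az,\qquad\sigma=\frac{\gamma\ell s}{g\min\{z,1\}}.\tag{18}$$

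Then $\theta/(2\ell)\le Kg\le\theta/\ell$ and $\sigma\ge K\ell^2s\ge2$. We first prove two claims about an arbitrary algorithm:

(a) Some static traffic forces $E[R]\ge Kg\min\{T,\sigma\}/32$.

(b) If $2r\le\sigma$ and $2rKg\le\nu\sigma$, some $\nu$-local traffic forces $E[R]\ge KgT/32$.

**Construction:** We begin with (b). Let $n=\lfloor\sigma\rfloor\ge\sigma/2$. Form disjoint groups $U_1,\dots,U_K$, each the union of $\ell$ clusters. The base density is $a$ on these blocks and zero elsewhere.

Time is divided into phases of $5n$ time-batches, each starting from the base density. For every phase, draw independent uniform targets $x_k\in U_k$. Every other block in the cluster of $x_k$ sends it $n$ packets of mass $a\theta/n$, one per time-batch. Packets advance one hop per time-batch along fixed shortest paths.

Since $r\le n$, all packets arrive within the first $2n$ time-batches. The density stays fixed for the next $n$, which we call the *hold*. The last $2n$ time-batches replay the first $2n$ in reverse. After the last complete phase, the density stays at the base.

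The mass that moves in one step is at most $rKg/n\le\nu$, so the traffic is $\nu$-local. During the hold, the targets have density $a+g$ and all other blocks have density at most $a$. Each target that is not rented therefore costs at least $g$.

**Information bound:** Fix a phase and a group $k$. Condition on the history before the phase and on the other targets. Let $N_k$ count the rentals in $U_k$ during the first $3n$ time-batches of the phase, and let $N_k'$ count those during the hold. Consider the truncated algorithm that stops renting just before its count in $U_k$ would exceed $48n$. Let $P_x$ be the law of its first $3n$ time-batches when $x_k=x$, and let $P_0$ be the law when group $k$ sends no packets.

Let $p$ and $p'$ be the densities of a block at a given time under $P_0$ and $P_x$. Write $p'-p=d_0+d_1$, where $d_1\in[0,g/n]$ is the mass of the packets of group $k$ passing through the block. Then $d_0\in[0,g]$ at $x$, $d_0\in[-a\theta,0]$ on the rest of its cluster, and $d_0=0$ elsewhere.

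All densities are at most $a+Kg\le3/4$, and the function $d\mapsto d^2/(p+d)$ has derivative at most $1$. With the convention $0/0=0$, the Bernoulli divergence thus satisfies

$$\operatorname{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4d_0^2}{p+d_0}+4d_1.\tag{19}$$

On $U_k$ we have $p\ge a$. Hence $d_0^2/(p+d_0)$ is at most $g\min\{z,1\}$ at $x$, and at most $2a\theta^2$ at each sender. Each block of $U_k$ is the target for one value of $x$ and a sender for $s-1$ values. Also, $2a\theta^2(s-1)=2g\theta\le2g\min\{z,1\}$. The chain rule now gives

$$\frac1{\ell s}\sum_{x\in U_k}\operatorname{KL}(P_0\|P_x)\le48n\cdot\frac{12g\min\{z,1\}}{\ell s}+3nK\cdot\frac{4g}{n}\le588\gamma<\frac1{128}.\tag{20}$$

By the inequalities of Pinsker and Jensen, the total variation distances $\delta_x$ between $P_0$ and $P_x$ average to at most $1/16$.

Let $F_x$ be the fraction of the hold in which the truncated algorithm rents $x$, and let $\bar F$ be its average over $U_k$. We have $E_xF_x\le E_0F_x+\delta_x$ and $E_0\bar F\le E_x\bar F+\delta_x$. Averaging over $x$ gives $E[F_{x_k}]\le E[\bar F]+1/8$.

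Since $|U_k|\ge2$, the original algorithm therefore rents $x_k$ for an expected fraction of the hold that is at most

$$\frac{E[N_k']}{2n}+\frac18+\frac{E[N_k]}{48n}.$$

The last term bounds the probability of truncation. Remove the conditioning and sum over $k$. Since $\sum_kN_k'\le Kn$ and $\sum_kN_k\le3Kn$, the sum is at most $11K/16$. Thus each phase has expected regret at least $5Kgn/16$. If $T\ge5n$, there are at least $T/(10n)$ phases, and (b) holds for some realization of the targets.

For (a), use the hold density from the start, and apply the same argument to the first $\min\{T,\lfloor\sigma\rfloor\}$ time-batches with $d_1=0$. The expected regret is at least $\frac5{16}Kg\min\{T,\lfloor\sigma\rfloor\}$. This proves (a), and also (b) when $T<5n$.

**Static terms:** Take $\ell=1$, $s=\lfloor N/K\rfloor$ and $\theta=\gamma$. Then $\sigma\ge N/2$, and (a) gives $\Omega(\min\{T,N\})$.

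Next take $\ell=1$ and $s=2$, so that $Kg=\theta/2$ and $\sigma=4\gamma K/\theta^2$. With $\theta=\gamma\min\{1,\sqrt{K/T}\}$ we have $\sigma\ge T$, and (a) gives $\Omega(\min\{T,\sqrt{KT}\})$.

**Movement term:** Assume $\nu>0$, and put $J=j_*+1$ and $\eta=K/J$. Then $\eta\ge\epsilon_*/2$ and $\nu\rho(J)>\eta^2$. There are two cases.

1) Suppose that $\rho(J)\le8J$, so that $\nu>\eta^3/(8K)$. The map contains $K$ disjoint pairs of blocks at distance at most $2$. Indeed, in a rooted spanning tree, repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. Use these pairs with $\ell=1$, $r=2$ and $\theta=\gamma\eta$. Then $Kg=\gamma\eta/2$, $\sigma=4K/(\gamma\eta^2)\ge2r$, and $\nu\sigma\ge\eta/(2\gamma)\ge2rKg$.

2) Suppose that $\rho(J)>8J$. Then $J$ balls of some radius $r_0$ cover $r_0\rho(J)$ blocks. Assign each covered block to one ball containing it, and put $s=\lfloor r_0\rho(J)/(2J)\rfloor\ge4r_0$. Cut each of the $J$ parts into sets of size $s$, discarding the remainders. At most half of the covered blocks are discarded, so at least $J$ clusters remain, with $r=2r_0$. Take $\ell=\lfloor1/\eta\rfloor$ and $\theta=\gamma$. Then $\gamma\eta/2\le Kg\le2\gamma\eta$, $\sigma\ge s\ge2r$, and

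$$\nu\sigma\ge\frac{\eta^2}{\rho(J)}\cdot\frac{K}{4\eta^2}\cdot\frac{r_0\rho(J)}{4J}=\frac{r\eta}{32}\ge2rKg.$$

In both cases, (b) gives $\Omega(\epsilon_*T)$. The largest of $\min\{T,N\}$, $\min\{T,\sqrt{KT}\}$ and $\epsilon_*T$ is at least $\Phi/3$. $\square$

### B. The need to know the speed

For ordinary variation budgets, the minimax rate can be attained up to logarithms without knowing the budget [4]. This fails in our model. The proof follows the window argument of [17], and [7] establishes a related obstruction for noiseless rewards.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the map be a path with $N\ge5$ blocks, let $K=1$, and let $N\le R_0\le T/C$. If an algorithm has $E[R]\le R_0$ on all static traffic, then it has $E[R]\ge NT/(CR_0)$ on some $\nu$-local traffic with $\nu=CR_0/T$.*

**Proof.** Consider the static traffic with density $1/3$ on an end block $o$ and density $2/(3(N-1))\le1/6$ on every other block. The expected number of rentals outside $o$ is at most $6R_0$.

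Let $C_0$ be a large constant, and put $C=96C_0$, $P=\lceil C_0R_0/N\rceil$ and $n=\lfloor T/(3P)\rfloor$. Then $n\ge NT/(12C_0R_0)\ge N$. Among $P$ disjoint windows of length $3n$, one has at most $6N/C_0$ expected rentals outside $o$. In this window, some block $x\ne o$ has at most $8/C_0$ expected rentals.

Modify the traffic from the start of that window. Each block other than $o$ and $x$ sends three quarters of its mass to $x$ in $n$ packets, as above, and the mass stays there. No packet passes through $o$. The mass that moves in one step is at most $N/n\le\nu$. In the last $n$ time-batches of the window, $x$ has density at least $1/2$, so failing to rent it costs at least $1/6$.

All densities are at most $2/3$. By Eq. (19), a rental of $x$ contributes $O(1)$ to the divergence of the static law from the modified law. A rental of any other block outside $o$ contributes $O(1/N)$, and a rental of $o$ contributes nothing. The divergence up to the end of the window is therefore $O(1/C_0)$.

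For large $C_0$, the total variation distance is at most $1/8$. So is the expected fraction of the last $n$ time-batches in which $x$ is rented under static traffic. Under the modified traffic this fraction is at most $1/4$, and hence $E[R]\ge n/8\ge NT/(CR_0)$. $\square$

## V. RESULTS FOR SPECIFIC MAPS

By Theorems 1 and 2, the minimax regret for known $\nu$ lies between $\Omega(\Phi)$ and $O(L^5\Phi)$ for both classes of traffic. It remains to evaluate $\epsilon_*$. Below, $\asymp$ denotes equality up to factors depending only on $d$.

**Corollary 1.** *On the $d$-dimensional grid with $N=n^d$ blocks,*

$$\epsilon_*\asymp\min\Big\{1,\ (K\nu)^{1/3}+\big(K\nu^dN^{d-1}\big)^{1/(2d+1)}\Big\}.\tag{21}$$

**Proof.** We have $\operatorname{Vol}(j,r)\le\min\{N,j(3r)^d\}\le3rj^{1/d}N^{1-1/d}$. Conversely, for $j\le N$, the grid is covered by at most $j$ boxes of side at most $4n/j^{1/d}$. Each box lies in a ball whose radius is $d$ times its side. Hence $\rho(j)\asymp j+j^{1/d}N^{1-1/d}$, and by Eq. (3) this also holds for $j>N$. Solving $\nu j^2\rho(j)\asymp K^2$ gives Eq. (21). $\square$

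On the complete graph, which models conservation without locality, $\rho(j)=\max\{j,N\}$. Table I compares the three maps for $K=1$.

**TABLE I: The movement term for $K=1$, up to constants and capped at 1**

| Map | $\epsilon_*$ | $\epsilon_*\to0$ if and only if |
|---|---|---|
| Highway (path) | $\nu^{1/3}$ | $\nu\to0$ |
| Square grid | $\nu^{1/3}+(N\nu^2)^{1/5}$ | $\nu\sqrt N\to0$ |
| Complete graph | $\nu^{1/3}+(N\nu)^{1/2}$ | $\nu N\to0$ |

Conservation alone leaves the threshold at $\nu\approx1/N$, as in [3]. Adding locality moves it to $1/\sqrt N$ on the square grid used in [1]. On a highway of any length, the movement term is that of a two-armed bandit, and the length enters only through the additive term $N$ and logarithmic factors.

Finally, consider a highway with $K=1$ and $T=N^2$. An algorithm that is nearly optimal for static traffic has $R_0=N\operatorname{polylog}N$. By Theorem 3, it has regret at least $T/\operatorname{polylog}N$ on some traffic with $\nu=(\operatorname{polylog}N)/N$. An advertiser that knows this $\nu$ achieves $T^{5/6}\operatorname{polylog}N$.

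## VI. CONCLUSION

We studied block selection for an advertiser when vehicles are conserved and must travel across the map. For a flat fee, binary responses and a known movement rate, the covering profile determines the minimax regret on every connected map, up to a factor $O(\log^5(NT))$. This gives a precise form to the intuition in [1] that local movement makes tracking possible, and it shows that highways and square grids have different rates. We have not determined the exact logarithmic factor. We also leave open the optimal rate when rented blocks report exact densities, for which only our upper bound applies.
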